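# Pointwise density estimation under negative association: a counterexample and a short proof of the correct rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Kou stated that two wavelet density estimators keep their independent-sample pointwise rate $n^{-\sigma p/(2\sigma+1)}$, $\sigma=s-1/r$, up to a logarithm, when the data are biased and negatively associated. That theorem cannot be proved at full strength, because it is false. We show that under its hypotheses no estimator converges uniformly faster than $n^{-\sigma p/(2\sigma+2)}$. One short argument then proves two corrected statements. Retuned wavelet estimators attain the slower rate for all negatively associated samples. The original estimators attain the stated rates, with a smaller logarithmic factor, under a condition on interval counts that covers independent samples.

**Keywords:** Pointwise risk; Biased data; Negative association; Wavelet thresholding; Minimax lower bound

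## 1 Introduction

In a biased sampling model, the observations $Y_1,\dots,Y_n$ have the common density

$$g(y)=\frac{\omega(y)f(y)}{\mu},\qquad y\in[0,1],\qquad \mu=\int_0^1\omega f. \tag{1}$$

The weight $\omega$ is known and nonincreasing, with $0<\omega(1)\le\omega(0)<\infty$. The density $f$ vanishes outside $[0,1]$, and its value at a given point is to be estimated.

For independent observations, wavelet estimators in this model were studied by Ramírez and Vidakovic [13] and by Chesneau [2], whose approach follows the thresholding method of Donoho et al. [4]. Liu and Xu [11] considered negatively associated observations. The closest work to this note is that of Guo and Kou [5]; see also [6]. Theorem 1 of [5] asserts that the pointwise rates for independent data remain valid under negative association alone.

We disprove that assertion, for every weight and every admissible smoothness, and determine the correct rates. The reason it fails is that negative association controls the number of observations in a half-line, but gives no better control for a short interval. Our upper bounds follow from one moment estimate for such counts. Our lower bounds follow from a negatively associated sample with one density that imitates an independent sample with another. We are not aware of an earlier version of this construction. No result of [5] is used.

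### 1.1 Dependence and wavelet preliminaries

**Definition 1.1** ([9]) A family $(Y_i)$ is *negatively associated* (NA) if
$$\operatorname{Cov}\big(u(Y_i,i\in A),\,v(Y_i,i\in B)\big)\le0$$
for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $u,v$ for which the covariance exists.

We need two known facts about this notion.

**Lemma 1.1** ([9]) *A union of independent NA families is NA. If $Y_1,\dots,Y_n$ are NA and $u\ge0$ is bounded and monotone, then $\mathbb E\prod_i u(Y_i)\le\prod_i\mathbb E u(Y_i)$.*

**Lemma 1.2** ([8]) *Let the vectors $\xi,\eta$ be jointly Gaussian, possibly degenerate, with $\operatorname{Cov}(\xi_i,\eta_j)\le0$ for all $i,j$. Then $\operatorname{Cov}(u(\xi),v(\eta))\le0$ for all coordinatewise nondecreasing $u,v$ for which the covariance exists.*

Lemma 1.2 is Theorem 2.5 of Jakubowski and Karłowska-Pik [8], applied to the two blocks $\xi$ and $-\eta$. It places no restriction on covariances within a block.

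Let $P$ be the law of $Y_1$ and $P_n$ the empirical measure of the sample. Write $Pu=\int u\,dP$, and $\|\xi\|_\ell=(\mathbb E|\xi|^\ell)^{1/\ell}$ for a random variable $\xi$.

**Definition 1.2** Let $\nu\in\{1,2\}$. The sample satisfies *Condition $C_\nu$* if, for a constant $K$ independent of $n$,

$$\|P_n(I)-P(I)\|_\ell\le K\left(\sqrt{\frac{\ell\,P(I)^{2-\nu}}{n}}+\frac{\ell}{n}\right) \tag{2}$$

for all intervals $I$ and all real $\ell\ge1$. Here $P(I)^0=1$.

Lemma 2.1 below shows that independent samples satisfy $C_1$ and NA samples satisfy $C_2$.

Fix $p,r,q\in[1,\infty)$, a number $s>1/r$ and an integer $m>s$. Put
$$\sigma=s-\frac1r,\qquad \gamma_\nu=\frac{\sigma}{2\sigma+\nu},$$
so that $\gamma_2<\gamma_1$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the fixed parameters, and $A\sim B$ if $A\lesssim B\lesssim A$. In particular, $C$ never depends on $n,j,k,\ell$.

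Let $\varphi,\psi$ be a compactly supported Daubechies scaling function and wavelet of class $C^m$. Set $\varphi_{j,k}=2^{j/2}\varphi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and let $\alpha_{j,k}=\int f\varphi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. Compactness of the supports gives

$$\sum_k\big(|\varphi_{j,k}(y)|+|\psi_{j,k}(y)|\big)\lesssim2^{j/2}. \tag{3}$$

**Lemma 1.3** ([7, 14]) *Let $\Delta_t^m$ denote the $m$th difference with step $t$. The following are equivalent norms on the Besov space $B^s_{r,q}(\mathbb R)$:*
$$\|(\alpha_{0,k})_k\|_{l_r}+\Big\|\big(2^{j(\sigma+1/2)}\|(\beta_{j,k})_k\|_{l_r}\big)_{j\ge0}\Big\|_{l_q},\qquad
\|f\|_{L^r}+\Big\|\big(2^{js}\sup_{|t|\le2^{-j}}\|\Delta_t^mf\|_{L^r}\big)_{j\ge0}\Big\|_{l_q}.$$

Let $\mathcal F$ be the set of densities supported in $[0,1]$ with $\|f\|_{B^s_{r,q}}\le H$. By (3) and the first norm, the wavelet series of $f\in\mathcal F$ converges uniformly, and we identify $f$ with its continuous sum. For $j\ge0$ we also obtain

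$$\sup f\lesssim1,\qquad 2^{j/2}|\alpha_{j,k}|\lesssim1,\qquad 2^{j/2}|\beta_{j,k}|\lesssim2^{-j\sigma}. \tag{4}$$

### 1.2 Estimators and theorems

Let $w=1/\omega$ on $[0,1]$ and $w=0$ elsewhere. The empirical coefficients are
$$\hat\alpha_{j,k}=\frac{P_n(w\varphi_{j,k})}{P_nw},\qquad \hat\beta_{j,k}=\frac{P_n(w\psi_{j,k})}{P_nw}.$$
With $t_n=\sqrt{\ln n/n}$ and $\lambda_j=\kappa\,2^{(\nu-1)j/2}t_n$, define
$$\hat f_n^{\rm lin}=\sum_k\hat\alpha_{j_0,k}\varphi_{j_0,k},\qquad
\hat f_n^{\rm non}=\sum_k\hat\alpha_{j_0,k}\varphi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\lambda_j\}}\psi_{j,k}.$$

**Theorem 1** *Let $f\in\mathcal F$, and let the sample satisfy (1) and Condition $C_\nu$. If $2^{j_0}\sim n^{1/(2\sigma+\nu)}$, then*

$$\mathbb E|\hat f_n^{\rm lin}(y)-f(y)|^p\lesssim n^{-\gamma_\nu p}. \tag{5}$$

*If $2^{j_0}\sim n^{1/(2m+\nu)}$, $2^{\nu j_1}\sim n/\ln n$, and $\kappa$ is a sufficiently large constant, then*

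$$\mathbb E|\hat f_n^{\rm non}(y)-f(y)|^p\lesssim\Big(\frac{\ln n}{n}\Big)^{\gamma_\nu p}. \tag{6}$$

*Both bounds are uniform in $f$, $y$ and $n\ge3$. They hold with $\nu=2$ for every NA sample, and with $\nu=1$ for every independent sample.*

For $\nu=1$, these are the estimators and levels of [5]. The sums there omit basis functions whose support misses that of $f$, but the corresponding empirical coefficients vanish almost surely. The claim of [5, Theorem 1] is that, for NA samples, these two estimators satisfy

$$\mathbb E|\hat f_n^{\rm lin}(y)-f(y)|^p\lesssim n^{-\gamma_1p},\qquad
\mathbb E|\hat f_n^{\rm non}(y)-f(y)|^p\lesssim(\ln n)^{3p/2}n^{-\gamma_1p}. \tag{7}$$

The next theorem rules this out.

**Theorem 2** *Fix $f_0\in\mathcal F$ and $y$ with $\|f_0\|_{B^s_{r,q}}<H$ and $f_0(y)>0$. Let $T_n=T_n(Y_1,\dots,Y_n)$ be any estimators. Let $R_n(f)$ be the supremum of $\mathbb E|T_n-f(y)|^p$ over NA samples with marginal density (1).*

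*(i) For large $n$, $\ \sup_{f\in\mathcal F}R_n(f)\gtrsim n^{-\gamma_2p}$.*

*(ii) If $R_n(f_0)=O(n^{-\gamma_2p-\delta})$ for a fixed $\delta>0$, then $\sup_{f\in\mathcal F}R_n(f)\gtrsim(\ln n/n)^{\gamma_2p}$ for large $n$.*

*(iii) Suppose that $\sup_{f\in\mathcal F}\mathbb E|T_n-f(y)|^p=o(n^{-\gamma_2p})$ for independent samples. Then there is a single infinite NA sequence, satisfying (1) with $f=f_0$, for which*
$$\limsup_{n\to\infty}n^{\gamma_2}\,\mathbb E|T_n-f_0(y)|>0.$$

**Remark 1** Part (i) contradicts both bounds in (7), for any choice of $\kappa$. By Theorem 1, part (iii) applies to both estimators of [5] when $\kappa$ is large. Hence (7) fails even if its constants may depend on $f$ and on the law of the whole sequence. One may take $\omega\equiv1$ and $f_0$ infinitely differentiable. We make no claim about stationary sequences; stationarity is not assumed in [5].

**Remark 2** The error in [5] is in its display (12). There $\psi$ is written as a difference $\widetilde\psi-\overline\psi$ of bounded nonnegative nondecreasing functions, and the bound $\int\widetilde\psi_{j,k}^{\,2}f\lesssim1$ is used. However, $\widetilde\psi$ is bounded away from zero on a right half-line. If $f(y)>0$ and $k=\lfloor2^jy\rfloor$, the integral therefore has order $2^j$.

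**Remark 3** For NA samples, (5) is minimax optimal by part (i). By part (ii), the logarithm in (6) is unavoidable for an estimator that converges polynomially faster at a smoother density, as an adaptive estimator must.

**Remark 4** The rates for $\nu=1$ are the familiar independent-sample rates, and they imply (7). Condition $C_1$ also holds for $M$-dependent samples with $M$ fixed: split the sample into $M+1$ subsamples of independent variables and apply Lemma 2.1. It holds for stratified samples with one observation in each of $n$ consecutive intervals of $P$-mass $1/n$, since then $|P_n(I)-P(I)|\le2/n$.

## 2 Auxiliary lemmas

The first three lemmas are used for Theorem 1, and the last two for Theorem 2.

**Lemma 2.1** *Independent samples satisfy $C_1$ with $K=2e$. NA samples satisfy $C_2$ with $K=4e$.*

*Proof* We use the standard exponential moment method. Let $I$ be any interval in the independent case, and a half-line in the NA case. Put $N=nP_n(I)$ and $v=nP(I)$; we may assume $v>0$. Independence or Lemma 1.1 gives, for $|t|\le1$,
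$$\mathbb E e^{t(N-v)}\le e^{-tv}\big(1+P(I)(e^t-1)\big)^n\le e^{v(e^t-1-t)}\le e^{vt^2}.$$
Take $t=\min\{1,\sqrt{\ell/v}\}$. Since $|x|\le(\ell/t)e^{t|x|/\ell}$,
$$\|N-v\|_\ell\le\frac\ell t\big(2e^{vt^2}\big)^{1/\ell}\le2e\big(\sqrt{\ell v}+\ell\big).$$
Dividing by $n$ proves the first claim. For the second, write a bounded interval as the difference of two nested half-lines, and use $v\le n$ for each. $\square$

The next lemma passes from counts to coefficients by integration by parts, a device that goes back at least to Nadaraya [12].

**Lemma 2.2** *Let $f\in\mathcal F$ and assume $C_\nu$. If $j\ge0$, $\ell\ge1$ and $\ell2^{\nu j}\lesssim n$, then*
$$2^{j/2}\big(\|\hat\alpha_{j,k}-\alpha_{j,k}\|_\ell+\|\hat\beta_{j,k}-\beta_{j,k}\|_\ell\big)\lesssim\sqrt{\ell2^{\nu j}/n}.$$

*Proof* Let $u$ have total variation $V(u)<\infty$ on $\mathbb R$ and vanish outside $J=[x_0,x_1]$. Off a countable set, $u(x)=\int_J\mathbf 1_{[t,x_1]}(x)\,du(t)$. Since $P$ has no atoms, Minkowski's inequality and (2) give

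$$\|(P_n-P)u\|_\ell\le K\,V(u)\left(\sqrt{\ell P(J)^{2-\nu}/n}+\ell/n\right). \tag{8}$$

By (1), $P(w\psi_{j,k})=\beta_{j,k}/\mu=\beta_{j,k}Pw$. Therefore
$$\hat\beta_{j,k}-\beta_{j,k}=\frac{(P_n-P)(w\psi_{j,k})-\beta_{j,k}(P_n-P)w}{P_nw},\qquad P_nw\ge\frac1{\omega(0)}.$$
Monotonicity of $\omega$ gives $V(w)\lesssim1$, and hence $V(w\psi_{j,k})\lesssim2^{j/2}$. By (4), $w\psi_{j,k}$ is supported in an interval of $P$-mass $\lesssim2^{-j}$, and $2^{j/2}|\beta_{j,k}|\lesssim1$. Applying (8) to both terms, we get
$$2^{j/2}\|\hat\beta_{j,k}-\beta_{j,k}\|_\ell\lesssim\sqrt{\ell2^{\nu j}/n}+\ell2^j/n\lesssim\sqrt{\ell2^{\nu j}/n}.$$
The same argument applies with $\varphi,\alpha$ in place of $\psi,\beta$. $\square$

The following inequality condenses the usual case analysis for thresholding [3, 4]. Its free exponent removes the need for a separate deviation bound.

**Lemma 2.3** *For real $b,\hat b$, and for $\lambda>0$ and $\ell\ge1$,*
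$$\big|\hat b\,\mathbf 1_{\{|\hat b|\ge\lambda\}}-b\big|\le\min\{|b|,2\lambda\}+2\lambda\big(2|\hat b-b|/\lambda\big)^\ell.$$

*Proof* Put $d=|\hat b-b|$. The left side is always at most $d+\lambda$. If $d>\lambda/2$, then $d+\lambda\le3d\le2\lambda(2d/\lambda)^\ell$.

If $d\le\lambda/2$, then $d+\lambda\le2\lambda$, and the left side is also at most $|b|$. Indeed, it equals $|b|$ when $|\hat b|<\lambda$, and otherwise it equals $d\le\lambda/2\le|b|$. $\square$

We now construct the counterexample. Let $\Phi$ be the standard normal distribution function, and let $g^{\otimes n}$ denote the law of $n$ independent variables with density $g$.

**Lemma 2.4** *Let $a>0$. Let $g_0,g_1$ be densities on $[0,1]$ with distribution functions $G_0,G_1$, and suppose that*

$$|g_1-g_0|\le\frac{g_0}2,\qquad |G_1-G_0|\le\frac{a}{4\sqrt n}\min\{G_0,1-G_0\}. \tag{9}$$

*Then there is an NA vector $(Y_1,\dots,Y_n)$ with all marginal densities equal to $g_0$, whose law $Q$ satisfies $Q\ll g_0^{\otimes n}$ and*

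$$g_1^{\otimes n}(A)\ge\tfrac12\quad\Longrightarrow\quad Q(A)\ge\Phi(-a)/30 \tag{10}$$

*for every Borel set $A$.*

*Proof* For $|\theta|\le1$, the function $g_\theta=g_0+\theta(g_1-g_0)$ is a density between $g_0/2$ and $3g_0/2$. Let $G_\theta$ be its distribution function and $G_\theta^{-1}$ its quantile function.

Put $\rho=1/(2n)$. Let $Z\sim N(0,\Sigma)$ in $\mathbb R^n$, where $\Sigma_{ii}=1$ and $\Sigma_{ij}=-\rho$ for $i\ne j$. This matrix has eigenvalue $\frac12+\rho$ on $(1,\dots,1)$ and eigenvalue $1+\rho$ on the orthogonal complement. Let $W\sim N(0,1)$ be independent of $Z$, and set
$$\tau(x)=\max\{-1,\min\{x/a,1\}\},\qquad Y_i=G_{\tau(W)}^{-1}\big(\Phi(Z_i)\big).$$

• *Marginals.* Given $W$, each $Y_i$ has density $g_{\tau(W)}$. Since $\mathbb E\tau(W)=0$, its unconditional density is $g_0$. As $Z$ has a Lebesgue density, the conditional law of the whole vector is absolutely continuous with respect to $g_{\tau(W)}^{\otimes n}$. Hence $Q\ll g_0^{\otimes n}$.

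• *Negative association.* Put $U_i=Z_i+\sqrt\rho\,W$ and $V_i=Z_i-\sqrt\rho\,W$. For $i\ne j$,
$$\operatorname{Cov}(U_i,U_j)=\operatorname{Cov}(V_i,V_j)=0,\qquad \operatorname{Cov}(U_i,V_j)=-2\rho.$$
The pair $(U_i,V_i)$ determines $(Z_i,W)$, and hence $Y_i$. By Lemma 1.2, it suffices to show that $Y_i$ is a coordinatewise nondecreasing function of this pair. We check that each event $\{Y_i>t\}$ is increasing in the pair.

If $G_0(t)\in\{0,1\}$, then $G_\theta(t)=G_0(t)$ for all $\theta$, and the event is certain or empty. Otherwise, put $M=\min\{G_0(t),1-G_0(t)\}$ and $L(x)=\Phi^{-1}(G_{\tau(x)}(t))$.

The function $\Phi'\circ\Phi^{-1}$ is concave, because its derivative is $-\Phi^{-1}$. Thus $\Phi'(\Phi^{-1}(u))\ge\sqrt{2/\pi}\,\min\{u,1-u\}$. Also, $g_\theta\ge g_0/2$ gives $\min\{G_\theta(t),1-G_\theta(t)\}\ge M/2$. By (9), the Lipschitz constant of $L$ is therefore at most
$$\frac1a\cdot\frac{|G_1(t)-G_0(t)|}{\sqrt{2/\pi}\;M/2}\le\frac{\sqrt{2\pi}}{4\sqrt n}\le\sqrt\rho.$$
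Now $Y_i>t$ if and only if $Z_i>L(W)$, that is,
$$\frac{U_i+V_i}2-L\Big(\frac{U_i-V_i}{2\sqrt\rho}\Big)>0.$$
Raising $U_i$ or $V_i$ by $\varepsilon>0$ raises the first term by $\varepsilon/2$ and changes the second by at most $\varepsilon/2$. So the event is increasing.

• *Proof of (10).* For $z\in\mathbb R^n$, put $S=n^{-1/2}\sum_iz_i$. The eigenvalues of $\Sigma$ give $z^{\mathsf T}\Sigma^{-1}z\le|z|^2+S^2$. Also $\det\Sigma\le1$, since $\operatorname{tr}\Sigma=n$. On the set $\{|S|\le2\}$, the density of $Z$ is thus at least $e^{-2}$ times the standard Gaussian density. This set has standard Gaussian measure at least $3/4$, by Chebyshev's inequality.

The set $A'=\{z:(G_1^{-1}(\Phi(z_i)))_{i\le n}\in A\}$ has standard Gaussian measure $g_1^{\otimes n}(A)\ge1/2$. Since $\tau(W)=1$ when $W\ge a$,
$$Q(A)\ge\mathbb P(W\ge a)\,\mathbb P(Z\in A')\ge\Phi(-a)\,\frac{e^{-2}}4\ge\frac{\Phi(-a)}{30}.\qquad\square$$

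**Lemma 2.5** *Let $f_0$ and $y$ be as in Theorem 2. There are $c,h_0>0$ with the following property. For each $h\in(0,h_0]$, some $f_1\in\mathcal F$ has $f_1(y)=f_0(y)+ch^\sigma$, and the densities $g_0,g_1$ obtained from $f_0,f_1$ by (1) satisfy*
$$|g_1-g_0|\le\frac{g_0}2,\qquad |G_1-G_0|\le\frac{h^{\sigma+1}}4\min\{G_0,1-G_0\}.$$

*Proof* Choose $h_0\le1$ such that $f_0\ge f_0(y)/2$ on $[y-2h_0,y+2h_0]$. Fix a smooth function $b$ supported in $[-1,1]$ with $b(0)=1$ and $\int b=0$. Set
$$b_h=h^\sigma b\big((\cdot-y)/h\big),\qquad f_1=f_0+cb_h.$$
The implied constants below do not depend on $c$ or $h$.

We have $\|b_h\|_{L^r}\lesssim h^s$ and $\|b_h^{(m)}\|_{L^r}\lesssim h^{s-m}$, so
$$2^{js}\sup_{|t|\le2^{-j}}\|\Delta_t^mb_h\|_{L^r}\lesssim\min\{(2^jh)^s,(2^jh)^{s-m}\}.$$
Lemma 1.3 gives $\|b_h\|_{B^s_{r,q}}\lesssim1$. Moreover, $|b_h|\lesssim f_0$ and $\int b_h=0$. Hence $f_1\in\mathcal F$ when $c$ is small.

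The normalizing constants $\mu_i=\int\omega f_i$ satisfy $\mu_i\sim1$ and $|\mu_1-\mu_0|\lesssim ch^{\sigma+1}$. Thus

$$|g_1-g_0|=\frac{|(\mu_0-\mu_1)g_0+c\,\omega b_h|}{\mu_1}\lesssim c\big(h^{\sigma+1}g_0+|b_h|\big)\lesssim c\,g_0. \tag{11}$$

Next, $\int_{-\infty}^t|b_h|\lesssim h^{\sigma+1}G_0(t)$, because the integral vanishes for $t\le y-h_0$ and $G_0(y-h_0)>0$. In the same way, $\int_t^\infty|b_h|\lesssim h^{\sigma+1}(1-G_0(t))$. Integrating the first inequality of (11) over each half-line gives
$$|G_1-G_0|\lesssim c\,h^{\sigma+1}\min\{G_0,1-G_0\}.$$
Both claims follow on taking $c$ small enough. $\square$

## 3 Proofs of the theorems

*Proof of (5)* Expand $f$ from level $j_0$. Minkowski's inequality, (3), (4) and Lemma 2.2 give
$$\|\hat f_n^{\rm lin}(y)-f(y)\|_p\lesssim\sqrt{2^{\nu j_0}/n}+\sum_{j\ge j_0}2^{-j\sigma}\lesssim n^{-\gamma_\nu}.\qquad\square$$

*Proof of (6)* Take $\ell=\ln n$. For $j\le j_1$ we have $p\ell2^{\nu j}\lesssim n$. Lemma 2.2 therefore gives $\|\hat\beta_{j,k}-\beta_{j,k}\|_{p\ell}\le C\lambda_j/\kappa$, with $C$ independent of $\kappa$. If $\kappa\ge2eC$, then
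$$\Big\|\big(2|\hat\beta_{j,k}-\beta_{j,k}|/\lambda_j\big)^\ell\Big\|_p\le(2C/\kappa)^\ell\le\frac1n.$$
By Lemma 2.3,
$$\big\|\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\lambda_j\}}-\beta_{j,k}\big\|_p\le\min\{|\beta_{j,k}|,2\lambda_j\}+\frac{2\lambda_j}n.$$
Summing over $j$ and $k$ as in the proof of (5), we obtain
$$\|\hat f_n^{\rm non}(y)-f(y)\|_p\lesssim\sqrt{\frac{2^{\nu j_0}}n}+\sum_{j\ge0}\min\{2^{-j\sigma},2^{\nu j/2}t_n\}+\frac{2^{\nu j_1/2}t_n}n+2^{-j_1\sigma}.$$
The two geometric sequences in the minimum cross at the value $t_n^{2\gamma_\nu}$, so the series is $\lesssim t_n^{2\gamma_\nu}=(\ln n/n)^{\gamma_\nu}$. The other three terms have orders $n^{-m/(2m+\nu)}$, $1/n$ and $(\ln n/n)^{\sigma/\nu}$, all of which are smaller. This proves (6), and Lemma 2.1 gives the last assertion of Theorem 1. $\square$

*Proof of Theorem 2* Let $a=a_n>0$ satisfy $a/\sqrt n\to0$. For large $n$, take $f_1$ from Lemma 2.5 with $h^{\sigma+1}=a/\sqrt n$, so that (9) holds. Note that $f_1$ and $g_1$ depend on $n$. Put
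$$d_n=\frac{f_1(y)-f_0(y)}2=\frac c2\Big(\frac{a^2}n\Big)^{\gamma_2},\qquad A_n=\{x\in[0,1]^n:|T_n(x)-f_0(y)|\ge d_n\}.$$
Outside $A_n$ we have $|T_n-f_1(y)|>d_n$. If $g_1^{\otimes n}(A_n)<1/2$, consider the independent sample from $g_1$, which is NA. Otherwise, consider the sample of Lemma 2.4. This shows that

$$R_n(f_1)\ge\frac{d_n^p}2\qquad\text{or}\qquad R_n(f_0)\ge\frac{\Phi(-a)\,d_n^p}{30}. \tag{12}$$

• *Part (i).* Take $a=1$ in (12).

• *Part (ii).* Take $a^2=\delta\ln n$. Then $\Phi(-a)\ge\Phi'(a+1)\gtrsim e^{-a^2}=n^{-\delta}$. The second alternative in (12) would give $R_n(f_0)\gtrsim(\ln n)^{\gamma_2p}n^{-\gamma_2p-\delta}$, which is impossible for large $n$. So the first alternative holds.

• *Part (iii).* Take $a=1$. The hypothesis and Markov's inequality give $g_1^{\otimes n}(A_n^c)\to0$. We build the sequence in independent blocks.

Suppose that $Y_1,\dots,Y_N$ have been constructed, are NA with marginal density $g_0$, and have a law $Q_N\ll g_0^{\otimes N}$. We start from $N=0$. For $n>N$ and $x\in[0,1]^N$, let
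$$\pi_n(x)=g_1^{\otimes(n-N)}\{x':(x,x')\in A_n\}.$$
Since $g_0\le2g_1$,
$$g_0^{\otimes N}\{\pi_n<\tfrac12\}\le2^{N+1}g_1^{\otimes n}(A_n^c)\longrightarrow0\qquad(n\to\infty).$$
By absolute continuity, we can fix a large $n>N$ with $Q_N\{\pi_n\ge\frac12\}\ge\frac12$.

Condition (9) remains true with $n-N$ in place of $n$. Append the block of length $n-N$ given by Lemma 2.4, independently of $Y_1,\dots,Y_N$. The extended vector is NA by Lemma 1.1. Its marginal densities are $g_0$, and its law satisfies $Q_n\ll g_0^{\otimes n}$. Applying (10) to the sections of $A_n$ gives $Q_n(A_n)\ge\Phi(-1)/60$.

Repeating this step produces an infinite NA sequence such that, for infinitely many $n$,
$$\mathbb E|T_n-f_0(y)|\ge\frac{\Phi(-1)}{60}\cdot\frac c2\,n^{-\gamma_2}.\qquad\square$$

## References

1. Brown, L.D., Low, M.G.: A constrained risk inequality with applications to nonparametric functional estimation. Ann. Stat. **24**, 2524–2535 (1996)
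2. Chesneau, C.: Wavelet block thresholding for density estimation in the presence of bias. J. Korean Stat. Soc. **39**, 43–53 (2010)
3. Delyon, B., Juditsky, A.: On minimax wavelet estimators. Appl. Comput. Harmon. Anal. **3**, 215–228 (1996)
4. Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D.: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508–539 (1996)
5. Guo, H., Kou, J.: Pointwise density estimation based on negatively associated data. J. Inequal. Appl. (2019)
6. Guo, H., Kou, J.: Pointwise density estimation for biased sample. J. Comput. Appl. Math. **361**, 444–458 (2019)
7. Härdle, W., Kerkyacharian, G., Picard, D., Tsybakov, A.: Wavelets, Approximation, and Statistical Applications. Springer, New York (1998)
8. Jakubowski, A., Karłowska-Pik, J.: Processes with block-associated increments. arXiv:1009.3743
9. Joag-Dev, K., Proschan, F.: Negative association of random variables with applications. Ann. Stat. **11**, 286–295 (1983)
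10. Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)
11. Liu, Y.M., Xu, J.L.: Wavelet density estimation for negatively associated stratified size-biased sample. J. Nonparametr. Stat. **26**, 537–554 (2014)
12. Nadaraya, E.A.: On non-parametric estimates of density functions and regression curves. Theory Probab. Appl. **10**, 186–190 (1965)
13. Ramírez, P., Vidakovic, B.: Wavelet density estimation for stratified size-biased sample. J. Stat. Plan. Inference **140**, 419–432 (2010)
14. Triebel, H.: Theory of Function Spaces. Birkhäuser, Basel (1983)
15. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)

*Note on sources.* The bump perturbation in Lemma 2.5 and the alternative (12) follow Le Cam's two-point method, as presented in [15]. The use of a rare event to force the logarithm in Theorem 2(ii) follows Lepskii [10] and Brown and Low [1].
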